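\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Single-Potential Approach to Equilibria\\ in Semi-concave Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence of \textsc{Chekhov GAN}, a training method for Generative Adversarial Networks due to Grnarova, Levy, Lucchi, Hofmann and Krause. Their main theorem states that $T$ rounds of the method yield an $O(1/\sqrt{T})$-approximate mixed equilibrium of a Lipschitz zero-sum game, provided the game is concave for the maximizing player. Their proof combines a regret bound for each player, a stability lemma, and a reduction from regret to equilibrium. We prove the theorem from first principles with one three-line estimate. The two update rules together maximize a single function, and the maximum of this function plus the current payoff grows by only $O(1/\sqrt T)$ per round. The algorithm and the rate are unchanged, and no assumption is added.
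\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) is trained by solving a game between a generator $G_u$ and a discriminator $h_v$ \citep{goodfellow}:
\begin{equation}\label{eq:gan}
\min_u\max_v M(u,v),\qquad
M(u,v)=\tfrac12\E_{x\sim p_{\rm data}}\log h_v(x)+\tfrac12\E_{z\sim p_z}\log\bigl(1-h_v(G_u(z))\bigr).
\end{equation}
With a one-layer discriminator this game is \emph{semi-concave}: $M$ is concave in $v$, while its dependence on $u$ may be arbitrary. For such games \citet{grnarova} proposed \textsc{Chekhov GAN}, in which the generator follows the leader and the discriminator follows the regularized leader. They proved that it approaches a mixed equilibrium at the rate $O(1/\sqrt T)$.

Their argument, which is the simplest earlier proof that we know of, treats the players separately and has five parts:
\textbf{(i)} a regret bound for the discriminator, quoted from the literature;
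\textbf{(ii)} a bound on the discriminator's steps, obtained by writing its rule as a projection and quoting that projections are non-expansive;
\textbf{(iii)} the follow-the-leader lemma, quoted from \citet{kalai};
\textbf{(iv)} a rearrangement of sums that turns (ii) and (iii) into a regret bound for the generator; and
\textbf{(v)} the reduction of \citet{freund} from regret to equilibrium.
This suggests a question: \textbf{can the equilibrium be read off the update rules directly, without analyzing either player as an online learner?}

We show that it can. In every round the \emph{pair} of decisions maximizes one function, a regularized upper estimate of the cumulative duality gap. Our potential is this maximum plus the payoff of the current round. If the discriminator moves a distance $\delta$, the potential rises by at most $2L\delta-\delta^2/(2\eta)$, where $L$ is the Lipschitz constant and $\eta$ is the step size. This is at most $2\eta L^2$ \emph{whatever $\delta$ is}, so we never need to know that the discriminator is stable. Summing over the rounds gives the theorem. None of the statements (i)--(v) is invoked.

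Section~\ref{sec:background} gives definitions and credits the ideas we use. Section~\ref{sec:main} states the algorithm and the theorem, and Section~\ref{sec:analysis} contains the whole proof.

\section{Background \& Related Work}\label{sec:background}

\subsection{Online Learning}

\textbf{Leaders:}
Follow-the-leader (FTL) plays a decision that is best against all the functions seen so far. Follow-the-regularized-leader (FTRL) adds a regularizer to this objective, and its linearized form is the dual averaging method of \citet{nesterov}. A standard way to analyze FTRL is to track the optimal value of its objective, using that the objective falls off quadratically away from its optimizer; see \citet{nesterov} and the Strong FTRL Lemma in \citet{mcmahan}. We borrow this device and apply it to both players at once. Regularized gap estimates are used systematically as potentials by \citet{diakonikolas}, and \citet{bansal} survey potential-based proofs in convex optimization.

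\medskip\noindent
\textbf{Non-convex losses:}
\citet{agarwal} and \citet{suggala} find mixed equilibria of non-convex games by giving a randomly perturbed objective to an optimization oracle. Their results concern a different algorithm, with bounds that depend on the dimension, and do not imply the theorem below.

\subsection{Zero-sum Games}

In a zero-sum game $M:\K_1\times\K_2\to\reals$, the generator picks $u\in\K_1$ to make $M(u,v)$ small, and the discriminator picks $v\in\K_2$ to make it large. A distribution in place of an argument denotes an expectation, so that for example $M(\D_1,v)=\E_{u\sim\D_1}M(u,v)$.

\begin{definition}\label{def:mne}
A pair of distributions $(\D_1,\D_2)$ is an $\eps$-mixed Nash equilibrium ($\eps$-MNE) if, for all $u\in\K_1$ and $v\in\K_2$,
\[
M(\D_1,v)-\eps\;\le\;M(\D_1,\D_2)\;\le\;M(u,\D_2)+\eps .
\]
\end{definition}

\noindent
The \emph{duality gap} of the pair is $\sup_{u,v}\bigl(M(\D_1,v)-M(u,\D_2)\bigr)$.

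\paragraph{Potentials \& Zero-sum Games:}
When both players use FTL one obtains fictitious play, for which the duality gap is a classical Lyapunov function in continuous time \citep{harris,hofbauer}. In discrete time the gap can decay as slowly as $T^{-1/k}$ for any $k\ge2$, even in matrix games \citep{abernethy}. The proof below shows how the regularizer of one player pays for the discretization errors of both. Absorbing one player's error into a negative quadratic term of the other is familiar from the analysis of optimistic methods \citep{rakhlin,syrgkanis}.

The idea of comparing $M(u_{t+1},v_t)$ with $M(u_{t+1},v_{t+1})$, so that only the discriminator's movement matters, belongs to \citet[proof of Lemma~3]{grnarova}. Our contribution is the joint potential, which lets this comparison work without a stability estimate or any regret bound.

\section{Finding an Equilibrium in GANs}\label{sec:main}

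\subsection{Semi-shallow GANs}

The motivating example of \citet[Proposition~1]{grnarova} has an arbitrary generator and the discriminator $h_v(x)=1/(1+e^{-v^\top x})$. Both $\log h_v(x)$ and $\log(1-h_v(x))$ have the form $-\log(1+e^{\pm v^\top x})$, which is concave in $v$. Taking expectations shows that the objective~\eqref{eq:gan} is concave in $v$.

\subsection{Semi-concave Zero-sum Games}

Algorithm~\ref{alg:chekhov} is the method of \citet{grnarova}, with the two rules of their Theorem~1 written out. As in their work, the minima and maxima that it calls for are assumed to be attained. Ties may be broken in any way. In particular $u_1$ is an arbitrary starting point, while $v_1$ is the point of $\K_2$ of least norm. If $g_t$ is not differentiable, $\nabla g_t(v_t)$ may be any supergradient of norm at most $L$.

\begin{algorithm}[ht]
\caption{\textsc{Chekhov GAN} \citep{grnarova}}\label{alg:chekhov}
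\begin{algorithmic}
\STATE \textbf{Input}: number of rounds $T$, game $M$, parameter $\eta_0>0$. Put $\eta=\eta_0/\sqrt T$.
\FOR{$t=1,\ldots,T$}
\STATE $(\A_1)\quad\displaystyle u_t\in\argmin_{u\in\K_1}\ \sum_{\tau=1}^{t-1}M(u,v_\tau)$
\STATE $(\A_2)\quad\displaystyle v_t\in\argmax_{v\in\K_2}\ \sum_{\tau=1}^{t-1}\nabla g_\tau(v_\tau)^\top v-\frac{\|v\|^2}{2\eta}$,\qquad where $g_\tau=M(u_\tau,\cdot)$
\ENDFOR
\STATE \textbf{Output}: $\D_1$ uniform on $u_1,\ldots,u_T$, and $\D_2$ uniform on $v_1,\ldots,v_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~1]{grnarova}}, with explicit constants]\label{thm:main}
Let $\K_1$ be any nonempty set, and let $\K_2\subset\reals^n$ be convex with finite diameter $d_2$. Suppose that $M(u,\cdot)$ is concave and $L$-Lipschitz for every $u\in\K_1$. Then the output of Algorithm~\ref{alg:chekhov} is an $\eps$-MNE with
\[
\eps=\Bigl(2\eta_0L^2+\frac{\rho^2}{2\eta_0}\Bigr)\frac1{\sqrt T}+\frac BT=O(1/\sqrt T),
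\]
where $\rho^2=\sup_{v\in\K_2}\|v\|^2-\|v_1\|^2$ and $B=M(u_1,v_1)-\inf M$.
\end{theorem}

\noindent
\textbf{Remark:}
The original proof takes $\eta_0=d_2/(\sqrt2L)$ and uses a bound $|M|\le C$, which gives $B\le2C$. If $0\in\K_2$ then $\rho\le d_2$, and Theorem~\ref{thm:main} yields
\begin{equation}\label{eq:original}
\eps\le\frac{3Ld_2}{\sqrt{2T}}+\frac{2C}{T}.
\end{equation}
This is exactly the bound reached by the original proof, constants included. Appendix~\ref{sec:constants} shows that $B$ is finite even if $M$ is unbounded, and that $\rho$ cannot be replaced by $d_2$ for sets far from the origin.

\section{Analysis}\label{sec:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell_t(v)=M(u_t,v_t)+\nabla g_t(v_t)^\top(v-v_t)$ be the tangent to $g_t$ at $v_t$. A concave function lies below its tangents, and the slopes of $g_t$ are at most $L$, so on $\K_2$
\begin{equation}\label{eq:tangent}
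M(u_t,v)\;\le\;\ell_t(v)\;\le\;M(u_t,v_t)+L\|v-v_t\| .
\end{equation}

\noindent
\textbf{One objective for both players:}
For $1\le t\le T+1$ define
\[
H_t(u,v)=\sum_{\tau=1}^{t-1}\bigl(\ell_\tau(v)-M(u,v_\tau)\bigr)-\frac{\|v\|^2}{2\eta}.
\]
This is a function of $u$ plus a function of $v$. For $t\le T$, rule $\A_1$ says that $u_t$ maximizes the first, and rule $\A_2$ says that $v_t$ maximizes the second. The second is a quadratic with Hessian $-I/\eta$. In its expansion about $v_t$ the linear term is nonpositive at every $v\in\K_2$, because $v_t$ is a maximizer on the segment $[v_t,v]\subset\K_2$. Hence, on $\K_1\times\K_2$,
\begin{equation}\label{eq:drop}
H_t(u,v)\le H_t(u_t,v_t)-\frac{\|v-v_t\|^2}{2\eta}.
\end{equation}

\noindent
\textbf{The potential:}
Fix any $(u,v)\in\K_1\times\K_2$, append it to the iterates as $(u_{T+1},v_{T+1})$, and put
\[
\Phi_t=H_t(u_t,v_t)+M(u_t,v_t).
\]
Let $t\le T$ and $\delta=\|v_{t+1}-v_t\|$. We split off the last summand of $H_{t+1}$, and bound the three resulting terms by \eqref{eq:drop}, \eqref{eq:tangent} and the Lipschitz property, respectively:
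\begin{align*}
\Phi_{t+1}
&=H_t(u_{t+1},v_{t+1})+\ell_t(v_{t+1})+\bigl[M(u_{t+1},v_{t+1})-M(u_{t+1},v_t)\bigr]\\
&\le\Bigl[H_t(u_t,v_t)-\frac{\delta^2}{2\eta}\Bigr]+\bigl[M(u_t,v_t)+L\delta\bigr]+L\delta\\
&=\Phi_t+2\eta L^2-\frac{(\delta-2\eta L)^2}{2\eta}\;\le\;\Phi_t+2\eta L^2 .
\end{align*}
Thus $\Phi_{T+1}\le\Phi_1+2\eta L^2T$, where $\Phi_1=M(u_1,v_1)-\|v_1\|^2/(2\eta)$. By the left inequality in~\eqref{eq:tangent},
\[
\sum_{t=1}^T\bigl(M(u_t,v)-M(u,v_t)\bigr)
\;\le\;\Phi_{T+1}-M(u,v)+\frac{\|v\|^2}{2\eta}
\;\le\;2\eta L^2T+\frac{\rho^2}{2\eta}+B\;=\;T\eps .
\]
Since $(u,v)$ was arbitrary, this says
\begin{equation}\label{eq:gap}
M(\D_1,v)\le M(u,\D_2)+\eps\qquad\text{for all }u\in\K_1,\ v\in\K_2 .
\end{equation}
Averaging~\eqref{eq:gap} over $u\sim\D_1$ gives the left inequality of Definition~\ref{def:mne}, and averaging it over $v\sim\D_2$ gives the right one.
\end{proof}

\noindent
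\textbf{Remark (minimax value):}
Inequality~\eqref{eq:gap} also contains Lemma~1 of \citet{grnarova}. Indeed $M(u,\D_2)\le\sup_vM(u,v)$, so $\sup_vM(\D_1,v)\le\inf_u\sup_vM(u,v)+\eps$.

\medskip\noindent
\textbf{Remark (inexact oracle):}
Rule $\A_1$ enters only through~\eqref{eq:drop}. If $u_t$ misses the minimum in $\A_1$ by $\xi_t$, then the right side of~\eqref{eq:drop} grows by $\xi_t$, and the same proof gives accuracy $\eps+\frac1T\sum_{t=1}^T\xi_t$.

\section{Conclusion}

The convergence of \textsc{Chekhov GAN} in semi-concave games follows from a one-round bound on a single potential. The generator may jump arbitrarily between rounds, because the payoff term in the potential leaves only a difference of payoffs taken at one and the same generator. That difference is linear in the discriminator's step, and the quadratic regularizer absorbs it. The argument controls the duality gap, which is all that the theorem requires, and makes no claim about the regret of either player alone.

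\appendix
\section{Remaining Proofs}\label{sec:constants}

We verify the two statements about constants made after Theorem~\ref{thm:main}.

\subsection{The constant $B$ is finite without a bound on $M$}

The point $u_2$ given by rule $\A_1$ minimizes $M(\cdot,v_1)$. So for all $(u,v)$,
\[
M(u,v)\ge M(u,v_1)-Ld_2\ge M(u_2,v_1)-Ld_2 ,
\]
and $\inf M$ is finite. Hence $B$, like $\rho$, is a finite constant that depends only on the game and the starting point.

\subsection{The constant $\rho$ cannot be replaced by the diameter}

Take $T\ge9$, $r\ge\sqrt{T/2}$, $\K_2=[r,r+1]$ and $M(u,v)=v-r$. Then $L=d_2=C=1$, and the original choice of $\eta_0$ gives $\eta=1/\sqrt{2T}$. In round $t$ the unconstrained maximizer in $\A_2$ is $(t-1)\eta\le r$, so $v_t=r$ in every round. The discriminator gains $1$ by deviating to $r+1$, whereas the right side of~\eqref{eq:original} is less than $1$. So~\eqref{eq:original} requires a condition on the position of $\K_2$, such as $0\in\K_2$, which is left implicit in Lemma~2 of \citet{grnarova}. Their theorem asserts the rate $O(1/\sqrt T)$ for a fixed game, and by Theorem~\ref{thm:main} this holds wherever $\K_2$ lies.

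\end{document}
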